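# The rank needed to approximate a polynomial on all $k$-dimensional subspaces, for large $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $d\ge3$ and let $0<\varepsilon\le\frac12$. Let $R_d(k,\varepsilon)$ be the least $R$ such that each real $d$-homogeneous polynomial of Bombieri norm 1, in any number of variables, has an approximation of rank at most $R$ whose error has Bombieri norm at most $\varepsilon$ on every $k$-dimensional subspace. This is the notion of error in Schrijver's low rank approximation theorem. The usual greedy argument gives $R_d(k,\varepsilon)\le k^{d-1}\varepsilon^{-2}$. We show that
$$
R_d(k,\varepsilon)=\Theta\big(k^{d-1}\varepsilon^{-2+2/d}\big)\qquad\text{if }k\ge\varepsilon^{-4}.
$$
The lower bound holds for all $k$, while the upper bound can hold only if $k$ grows at least as a power of $1/\varepsilon$. If the squared norms of the rank 1 terms must have bounded sum, then the greedy bound has the right order for all $k$ and $\varepsilon$.

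We also bound the rank in Schrijver's theorem when the dimension of the subspaces is the $\theta$-th power of the rank. It is polynomial, exponential, or doubly exponential in $\varepsilon^{-2}$ according as $\theta$ is less than, equal to, or greater than $1/(d-1)$.

## 1. Introduction

Fix $d\ge3$. By a *form* we mean a real $d$-homogeneous polynomial in finitely many variables. Its *rank* is the least number of terms needed to write it as a sum of products of $d$ linear functions. By polarization, the Waring rank exceeds the rank by a factor of at most $2^{d-1}$, so the two have the same order. We identify forms with symmetric tensors, and $\|\cdot\|$ denotes the Euclidean norm of a vector, matrix or tensor. On forms this is the Bombieri norm.

For a subspace $V$ with orthogonal projection $\pi_V$, put $p_V:=p\circ\pi_V$. Schrijver [10] introduced the norms
$$
\|p\|_{(k)}:=\sup_{\dim V\le k}\|p_V\|. \tag{1}
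$$
For $k=1$ this is the maximum of $|p|$ on the unit sphere. The map $p\mapsto p_V$ is an orthogonal projection, and it increases neither the rank nor $\|\cdot\|_{(k)}$.

Let $R_d(k,\varepsilon)$ be the least $R$ such that for each form $p$ there is a form $q$ of rank at most $R$ with $\|p-q\|_{(k)}\le\varepsilon\|p\|$. Throughout, $k\ge1$ and $0<\varepsilon\le\frac12$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$, unless stated otherwise.

Fernandez de la Vega, Kannan, Karpinski, and Vempala [5] proved that $R_d(1,\varepsilon)\le\varepsilon^{-2}$. Their greedy argument, which also appears in [4], [7] and [11], extends to any $k$:
$$
R_d(k,\varepsilon)\le k^{d-1}\varepsilon^{-2}. \tag{2}
$$
Indeed, start with $q=0$. As long as $\|(p-q)_V\|>\varepsilon\|p\|$ for some $V$ of dimension at most $k$, add $(p-q)_V$ to $q$. Each step lowers $\|p-q\|^2$ by more than $\varepsilon^2\|p\|^2$, and a form in $k$ variables has rank at most $k^{d-1}$. We know of no better earlier bound. Schrijver [10] showed by compactness that the rank stays bounded even if $k$ is a prescribed nondecreasing function of the rank of $q$. His proof gives no estimate.

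The bound (2) has the right order if either $k$ or $\varepsilon$ is fixed. One might expect a sum of $\varepsilon^{-2}$ random forms, on disjoint sets of $k$ variables, to show that it is always tight. This is not so. Our main result is
$$
R_d(k,\varepsilon)\asymp k^{d-1}\varepsilon^{-2+2/d}\qquad\text{if }k\ge\varepsilon^{-4}. \tag{3}
$$
For cubic forms this is $k^2\varepsilon^{-4/3}$. An extremal example is a single random form in about $k\varepsilon^{-2/d}$ variables (Section 2). The matching upper bound samples rank 1 terms that are spread over many $k$-dimensional subspaces at once (Section 3). Some polynomial condition on $k$ is necessary in (3). We do not determine the weakest one, nor the order of $R_d(k,\varepsilon)$ when $k$ is unbounded but below the range of Corollary 2a.

In Section 4 we show that any improvement on the order of (2) requires cancellation between the rank 1 terms. In Section 5 we estimate the rank in Schrijver's theorem when $k$ is a power of the rank.

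## 2. Lower bounds

We first need forms that are far from all forms of small rank. The covering estimates of Zhang and Kileel [14] give these up to a logarithmic factor in the rank. To avoid that factor, we combine Dudley's packing argument [3] with Warren's theorem [13]:

(4) if $t\ge N$, then $t$ real polynomials of degree at most $d$ in $N$ variables attain at most $(4edt/N)^N$ sign vectors in $\{+,-\}^t$.

**Lemma 1.** *For each $\delta\in(0,1)$ there is $c=c(d,\delta)>0$ such that for each $n\ge1$ there is a form $u_n$ in $n$ variables with $\|u_n\|=1$ and*
$$
\|u_n-q\|\ge1-\delta\qquad\text{whenever }\operatorname{rank}(q)\le cn^{d-1}.
$$

**Proof.** Let $\rho:=\lfloor cn^{d-1}\rfloor$. We may assume that $\rho\ge1$, and we need only consider forms $q$ in $x_1,\dots,x_n$. These make up a space of dimension $D\ge n^d/d!$. The forms of rank at most $\rho$ are the image of a polynomial map of degree $d$ on $\mathbb R^N$, where $N:=d\rho n\le cdn^d$.

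Let $q_1,\dots,q_M$ be a maximal set of unit forms of rank at most $\rho$ with pairwise angles at least $\delta/2$. A Gaussian linear functional has opposite signs on a given pair with probability at least $\delta/(2\pi)$. By the union bound, some $t:=N+\lceil(4\pi/\delta)\log M\rceil$ functionals give the $q_i$ distinct sign vectors in $\{+,-\}^t$. By (4), the number $y:=(\log M)/N$ satisfies
$$
e^y\le4ed(2+4\pi y/\delta).
$$
Hence $\log M\le C(d,\delta)N$.

A uniformly random unit form $u$ satisfies $\langle u,q_i\rangle>\delta/2$ with probability at most $e^{-D\delta^2/8}$. If $c$ is small enough, then $Me^{-D\delta^2/8}<1$, so some $u$ has $\langle u,q_i\rangle\le\delta/2$ for all $i$. By maximality, $\langle u,q\rangle\le\delta\|q\|$ for each $q$ of rank at most $\rho$. Therefore $\|u-q\|^2\ge1-\delta^2\ge(1-\delta)^2$. ∎

Unless stated otherwise, $u_n$ is the form obtained for $\delta=\frac13$, and $c_0:=c(d,\frac13)$.

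**Lemma 2.** *There is $\gamma=\gamma(d)>0$ such that for each form $f$ and each subspace $V$ of dimension $n\ge1$,*
$$
\|f\|_{(k)}\ge\gamma\min\{1,k/n\}^{d/2}\,\|f_V\|.
$$

**Proof.** We may assume that $V=\mathbb R^n$ and $f=f_V$. The case $k\ge n$ is trivial. If $d\le k\le n$, keep a random set of $k$ variables and set the others to 0. Each monomial survives with probability at least $\binom kd/\binom nd\ge(k/(dn))^d$. As the monomials are orthogonal, the inequality follows.

The case $k<d$ follows from the case $k=d$. Indeed, all norms on forms in $d$ variables are equivalent, and so $\|f\|_{(1)}\gtrsim\|f\|_{(d)}$. ∎

**Theorem 1.** *For all $k\ge1$ and $0<\varepsilon\le\frac12$,*
$$
R_d(k,\varepsilon)\gtrsim k^{d-1}\varepsilon^{-2+2/d}+k\varepsilon^{-2}.
$$

**Proof.** The form $u_k$ shows that $R_d(k,\varepsilon)>c_0k^{d-1}$. So we may assume that $\varepsilon\le\min\{\gamma/2,\,1/4\}$.

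For the first term, let $n:=\lfloor k(\gamma/(2\varepsilon))^{2/d}\rfloor\ge k$. If $\operatorname{rank}(q)\le c_0n^{d-1}$, then Lemmas 1 and 2 give
$$
\|u_n-q\|_{(k)}\ge\tfrac23\gamma(k/n)^{d/2}>\varepsilon.
$$
Hence $R_d(k,\varepsilon)>c_0n^{d-1}\gtrsim k^{d-1}\varepsilon^{-2+2/d}$.

For the second term, let $n:=\lfloor k/(5\varepsilon^2)\rfloor\ge2k$ and $p:=n^{-1/2}\sum_{i=1}^nx_i^d$. Let $q$ be a form in the same variables, of rank at most $n/(4d(d+1))$. Let $P$ be the orthogonal projection onto the common kernel of the linear functions in a shortest expression for $q$. Then $\sum_i(1-P_{ii})\le n/(4(d+1))$. So there is a set $I$ of $k$ indices with $1-P_{ii}\le1/(2(d+1))$.

Since $\sum_jP_{ij}^2=P_{ii}$, each $i\in I$ satisfies
$$
\sqrt n\,p(Pe_i)=\sum_jP_{ij}^d\ge P_{ii}^d-(1-P_{ii})\ge\tfrac12.
$$
Moreover, $q(Pe_i)=0$. The form $Y:=\sum_{i\in I}(Pe_i)^{\otimes d}$ satisfies $Y=Y_V$ for a subspace $V$ of dimension at most $k$, and $\|Y\|^2=\sum_{i,j\in I}P_{ij}^d\le k$. Therefore
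$$
\|p-q\|_{(k)}\ge\frac{\langle p-q,Y\rangle}{\|Y\|}\ge\tfrac12\sqrt{k/n}>\varepsilon .
$$
So $R_d(k,\varepsilon)\gtrsim n$. ∎

The second term shows that the order in (3) can be correct only if $k^{d-1}\gtrsim\varepsilon^{-2/d}$.

## 3. The matching upper bound

In this section tensors need not be symmetric. The *tensor rank* of $T\in(\mathbb R^n)^{\otimes d}$ is the least number of tensors $v_1\otimes\dots\otimes v_d$ with sum $T$. Write $\|\cdot\|_{\rm op}$ for the operator norm of a matrix. Let $\mathcal U$ be the set of $k\times n$ matrices $U$ with $\|U\|_{\rm op}\le1$, and define the norm
$$
|T|_k:=\max_{U_1,\dots,U_d\in\mathcal U}\|(U_1\otimes\dots\otimes U_d)T\|.
$$
It does not change if we permute the factors or pad $T$ with zeros. The symmetrization $f$ of $T$ satisfies $\|f\|_{(k)}\le|T|_k$, and its rank is at most the tensor rank of $T$.

The $i$-th *flattening* of $T$ is the $n\times n^{d-1}$ matrix of its entries, with rows indexed by the $i$-th coordinate. Let $\sigma_i(T)$ be its operator norm. As $\|U\|^2\le k$ for $U\in\mathcal U$, we have
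$$
|T|_k\le\sqrt k\,\sigma_i(T)\qquad\text{for each }i. \tag{5}
$$

We use three standard inequalities. First, let $F_1,\dots,F_M$ be nonnegative $L$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration [6] gives
$$
\mathbb E\max_iF_i^2\lesssim\max_i\mathbb EF_i^2+L^2\log(2M). \tag{6}
$$
Second, let $F$ be a multilinear function of $l$ independent standard Gaussian vectors, with values in a Euclidean space. Hypercontractivity [6] gives, for $s\ge2$,
$$
(\mathbb E\|F\|^s)^{1/s}\le(s-1)^{l/2}(\mathbb E\|F\|^2)^{1/2}. \tag{7}
$$
Third, let $y_1,\dots,y_R$ be independent copies of a random vector $y\in\mathbb R^D$. Rudelson's inequality [9], in the form given by Tropp [12] for positive semidefinite summands, says that
$$
\mathbb E\Big\|\sum_jy_jy_j^{\mathsf T}\Big\|_{\rm op}\lesssim R\,\|\mathbb Eyy^{\mathsf T}\|_{\rm op}+\log(2D)\,\mathbb E\max_j\|y_j\|^2. \tag{8}
$$

The next lemma approximates a tensor by an average of random product tensors. This follows Maurey's empirical method [8], which was applied to approximate rank in [4]. The gain over (2) comes from the factor $1/h$ in the first term of (9).

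**Lemma 3.** *Let $2\le k\le h\le n\le k^2$. Put $\beta:=n^{-1/2}$ if $d=3$, and $\beta:=1$ if $d\ge4$. Let $T\in(\mathbb R^n)^{\otimes d}$ satisfy $\|T\|\le1$, $\sigma_d(T)^2\le1/h$, and $\sigma_i(T)^2\le\beta$ for all $i$. Then for each integer $R\ge1$ there is a tensor $S$ of tensor rank at most $R$ with*
$$
|T-S|_k^2\lesssim\frac{k^d}{hR}+\frac{kn\beta}{R}+\frac{kn^{d-1}\log^dn}{R^2}. \tag{9}
$$

**Proof.** We may assume that $R\le n^{d-1}$, since otherwise $S=T$ will do. Write $T(a^1,\dots,a^i)$ for the contraction of the first $i$ factors of $T$ with vectors $a^1,\dots,a^i$. Take independent standard Gaussian vectors $a_j^l\in\mathbb R^n$, for $1\le j\le R$ and $1\le l\le d-1$. Define
$$
S_i:=\frac1R\sum_{j=1}^Ra_j^1\otimes\dots\otimes a_j^i\otimes T(a_j^1,\dots,a_j^i)\qquad(0\le i\le d-1).
$$
Then $S_0=T$, and $S_{d-1}$ has tensor rank at most $R$. So it suffices to bound $(\mathbb E|S_i-S_{i-1}|_k)^2$ by a constant times the right-hand side of (9), for each $i\in\{1,\dots,d-1\}$. Fix such an $i$.

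*Decoupling.* Put $\xi_j:=a_j^1\otimes\dots\otimes a_j^{i-1}$, and condition on the vectors $a_j^l$ with $l<i$. For $g,g'\in(\mathbb R^n)^R$ consider the bilinear expression
$$
Q(g,g'):=\frac1R\sum_j\xi_j\otimes g_j\otimes T(a_j^1,\dots,a_j^{i-1},g_j').
$$
Let $g,g'$ be independent and standard Gaussian. Then $S_i$ is distributed as $Q(g,g)$, which has conditional mean $S_{i-1}$. The vectors $v:=(g+g')/\sqrt2$ and $v':=(g-g')/\sqrt2$ are again independent and standard Gaussian, and
$$
Q(g,g)-Q(g',g')=Q(v,v')+Q(v',v).
$$
So Jensen's inequality gives $\mathbb E|S_i-S_{i-1}|_k\le2\,\mathbb E|Q(g,g')|_k$.

Put
$$
z_j:=T(a_j^1,\dots,a_j^{i-1},g_j'),\qquad \eta_j:=\xi_j\otimes z_j .
$$
Up to the order of the factors, $RQ(g,g')$ equals $Z:=\sum_jg_j\otimes\eta_j$, and the $g_j$ are independent of the $\eta_j$. Define
$$
A:=\max_W\sum_j\|W\eta_j\|^2,\qquad B:=\Big\|\sum_j\eta_j\eta_j^{\mathsf T}\Big\|_{\rm op},
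$$
where $W$ ranges over the tensor products of $d-1$ members of $\mathcal U$.

Let $\mathcal N\subseteq\mathcal U$ be a $\frac1{2d}$-net in the operator norm, of size at most $(1+4d)^{kn}$. Replacing the $U_l$ one at a time shows that $|Z|_k$ is at most twice the maximum of $\|(U_1\otimes\dots\otimes U_d)Z\|$ over $\mathcal N^d$. Given the $\eta_j$, each of these norms is a $\sqrt B$-Lipschitz function of $g$, with second moment at most $kA$. So (6) yields
$$
(\mathbb E|S_i-S_{i-1}|_k)^2\lesssim R^{-2}\big(k(\mathbb E\sqrt A)^2+kn\,\mathbb EB\big). \tag{10}
$$

*Sizes of the summands.* We have $\mathbb E\|z_j\|^2=\|T\|^2\le1$. Also, $(\mathbb E\|a_j^l\|^s)^{1/s}\lesssim\sqrt{n+s}$ for all $s\ge2$. Take $s:=2+\log R\lesssim\log n$, and bound a maximum by an $\ell_s$-norm. Then (7) and Hölder's inequality give
$$
\mathbb E\max_j\|z_j\|^2\lesssim\log^{d-1}n,\qquad
\mathbb E\max_j\|\eta_j\|^2\lesssim n^{d-2}\log^{d-1}n. \tag{11}
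$$

*The bound on $B$.* We claim that $\mathbb E\langle\eta_j,Y\rangle^2\lesssim\beta$ for each unit tensor $Y$. We drop the index $j$. If $d\ge4$, the claim follows from
$$
|\langle\eta,Y\rangle|\le\|Y(a^1,\dots,a^{i-1})\|\,\|z\|,
$$
the Cauchy–Schwarz inequality, and (7) with $s=4$. If $d=3$ and $i=1$, the expectation is at most $\sigma_1(T)^2$.

Let $d=3$ and $i=2$. Let $T_1,\dots,T_n$ be the matrices obtained from $T$ by fixing the second coordinate. Then $\langle\eta,Y\rangle=a^{\mathsf T}Ha$, where $a=a^1$ and $H:=\sum_t\langle g',e_t\rangle\,YT_t^{\mathsf T}$. Given $H$, the second moment of $a^{\mathsf T}Ha$ is at most $(\operatorname{tr}H)^2+2\|H\|^2$. Moreover,
$$
\mathbb E(\operatorname{tr}H)^2=\sum_t\langle Y,T_t\rangle^2\le\sigma_2(T)^2,\qquad
\mathbb E\|H\|^2=\operatorname{tr}\Big(Y\sum_tT_t^{\mathsf T}T_t\,Y^{\mathsf T}\Big)\le\sigma_3(T)^2.
$$
This proves the claim. By (8) and (11),
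$$
\mathbb EB\lesssim R\beta+n^{d-2}\log^dn. \tag{12}
$$

*The bound on $A$.* For $l<i$, let
$$
\tau_l:=\frac1n\max_{U\in\mathcal U}\ \max_{|J|\le n}\ \sum_{j\in J}\|Ua_j^l\|^2,
$$
where $J\subseteq\{1,\dots,R\}$. For fixed $U$ and $J$, the square root of the sum is a 1-Lipschitz function of the $a_j^l$, with second moment at most $kn$. It is also a seminorm in $U$, so restricting $U$ to $\mathcal N$ lowers its maximum by a factor of at most 2. As $R\le k^{2(d-1)}$, the number of pairs $(U,J)$ that remain is at most $(1+4d)^{kn}(R+1)^n=e^{O(kn)}$. Hence (6) gives $\mathbb E\tau_l\lesssim k$.

For each $U\in\mathcal U$, fewer than $n$ indices $j$ satisfy $\|Ua_j^l\|^2>\tau_l$. Treating these indices separately, we obtain
$$
A\le\tau_1\cdots\tau_{i-1}\,\Gamma+dn\max_j\|\eta_j\|^2,\qquad\text{where }\ \Gamma:=\max_{W}\sum_j\|Wz_j\|^2.
$$
Here $W$ ranges over the tensor products of $d-i$ members of $\mathcal U$. The $\tau_l$ are mutually independent. So the Cauchy–Schwarz inequality and (11) give
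$$
(\mathbb E\sqrt A)^2\lesssim k^{i-1}\,\mathbb E\Gamma+n^{d-1}\log^{d-1}n.
$$

If $i\le d-2$, we use $\mathbb E\Gamma\le R$ and $k^{i-1}\le k^{d-3}\le k^{d-1}/h$. If $i=d-1$, the $z_j$ are vectors in $\mathbb R^n$, and
$$
\Gamma\le k\Big\|\sum_jz_jz_j^{\mathsf T}\Big\|_{\rm op},\qquad
\|\mathbb Ez_jz_j^{\mathsf T}\|_{\rm op}=\sigma_d(T)^2\le\frac1h .
$$
Then (8) and (11) give $\mathbb E\Gamma\lesssim k(R/h+\log^dn)$. In both cases,
$$
(\mathbb E\sqrt A)^2\lesssim k^{d-1}R/h+n^{d-1}\log^dn. \tag{13}
$$
Substituting (12) and (13) in (10) proves (9). ∎

**Theorem 2.** *For all $k\ge1$ and $0<\varepsilon\le\frac12$,*
$$
R_d(k,\varepsilon)\lesssim k^{d-1}\varepsilon^{-2+2/d}+\big(k\varepsilon^{-2}\log(k/\varepsilon)\big)^{d/2}.
$$

**Proof.** Dividing $\varepsilon$ by a constant changes the right-hand side by a bounded factor. So it suffices to achieve error $O(\varepsilon)$. Put
$$
m:=\lceil\varepsilon^{-2}\rceil,\qquad n:=km,\qquad h:=\lceil km^{1/d}\rceil,\qquad R:=h^{d-1}+\lceil(n\log n)^{d/2}\rceil .
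$$
We must find an approximation of rank $O(R)$. If $k\le m$, then (2) provides one, since $k^{d-1}m\le n^{d/2}$. So assume $k>m$. Then $2\le k\le h\le n\le k^2$. Let $b:=\lfloor\sqrt n\rfloor$ if $d=3$, and $b:=0$ otherwise. Thus $b\le h$ and $1/(b+1)\le\beta$, with $\beta$ as in Lemma 3.

Let $p$ be a form of norm 1 in $N\ge n$ variables, and let $F$ be one of its flattenings. By symmetry, $FF^{\mathsf T}$ does not depend on which one. We pass to the coordinates of the higher-order singular value decomposition [2]. That is, we apply an orthogonal transformation that makes $FF^{\mathsf T}$ diagonal with nonincreasing entries. These entries add up to 1, so the $t$-th is at most $1/t$.

Below, intervals are intervals of integers. For a box $X=X_1\times\dots\times X_d$, let $p|_X$ be the tensor that agrees with $p$ on $X$ and is 0 elsewhere. Its tensor rank is at most the product of any $d-1$ of the numbers $|X_i|$. Since passing to a submatrix does not increase the operator norm,
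$$
\sigma_i(p|_X)^2\le\frac1{t+1}\qquad\text{if }X_i\subseteq(t,N]. \tag{14}
$$
We split the entries of $p$ into four parts.

(a) The complement of $(0,n]^d$ is the disjoint union of the $d$ boxes $(0,n]^{i-1}\times(n,N]\times(0,N]^{d-i}$. By (5) and (14), each of them has $\big|p|_X\big|_k\le\sqrt{k/n}\le\varepsilon$. We discard this part.

(b) The set $(0,n]^d\setminus(b,n]^d$ is empty unless $d=3$. In that case it is a disjoint union of three boxes, each having a side of length $b$. We keep this part, at a cost of at most $3n^{3/2}$ in tensor rank.

(c) We keep the part on $(b,h]^d$, at a cost of at most $h^{d-1}$.

(d) What remains is the disjoint union of the $d$ boxes $(b,h]^{i-1}\times(h,n]\times(b,n]^{d-i}$. By (14), Lemma 3 applies to each corresponding tensor $p|_X$, after moving the $i$-th factor to the end. As $\beta\le n^{d/2-2}$, it gives a tensor $S$ of tensor rank at most $R$ with
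$$
\big|p|_X-S\big|_k^2\lesssim\frac{k^d}{h^d}+\frac{kn\beta}{n^{d/2}}+\frac kn\le\frac3m\le3\varepsilon^2.
$$
We replace $p|_X$ by $S$.

The resulting tensor has tensor rank $O(R)$ and is at distance $O(\varepsilon)$ from $p$ in the norm $|\cdot|_k$. Its symmetrization is the required form. ∎

**Corollary 2a.** *Fix $\alpha>2+\frac4{d(d-2)}$; for instance, $\alpha=4$. If $k\ge\varepsilon^{-\alpha}$, then*
$$
R_d(k,\varepsilon)\asymp k^{d-1}\varepsilon^{-2+2/d},
$$
*with constants depending only on $d$ and $\alpha$.*

**Proof.** The lower bound is in Theorem 1. In Theorem 2, the ratio of the second term to the first is
$$
k^{-(d-2)/2}\,\varepsilon^{-(d-2+2/d)}\log^{d/2}(k/\varepsilon)\lesssim k^{-(d-2)/2+(d-2+2/d)/\alpha}\log^{d/2}k.
$$
By the choice of $\alpha$, the last exponent of $k$ is negative. So the ratio is bounded. ∎

## 4. Cancellation is necessary

The greedy argument gives rank 1 terms $t_j$ with $\sum_j\|t_j\|^2\le\|p\|^2$. Indeed, the squared norms of the added forms $f$ sum to at most $\|p\|^2$. In orthonormal coordinates on its subspace, each $f$ can be written as $\sum_\omega x_{\omega_1}\cdots x_{\omega_{d-1}}\ell_\omega$, with $\ell_\omega$ linear and $\sum_\omega\|\ell_\omega\|^2=\|f\|^2$. We show that (2) has the best possible order among approximations of this kind.

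**Theorem 3.** *For all $k\ge1$ and $0<\varepsilon\le\frac12$ there is a form $p$ of norm 1 with the following property. If $t_1,\dots,t_R$ have rank 1 and $\|p-\sum_jt_j\|_{(k)}\le\varepsilon$, then*
$$
R\gtrsim k^{d-1}\varepsilon^{-2}\Big(\sum_j\|t_j\|^2\Big)^{-1/(d-1)}.
$$

**Proof.** Let $m:=\lfloor\varepsilon^{-2}/4\rfloor$. Let $p$ be $m^{-1/2}$ times the sum of $m$ copies of $u_k$, on pairwise orthogonal $k$-dimensional subspaces $V_1,\dots,V_m$. Put
$$
s_{ij}:=\sqrt m\,(t_j)_{V_i},\qquad w_i:=\sum_j\|s_{ij}\|^{2/d}.
$$
Then $\sum_js_{ij}$ is within distance $\frac12$ of the $i$-th copy of $u_k$.

We claim that $w_i\gtrsim(k^{d-1})^{1-1/d}$. Let $\rho:=\lfloor c_0k^{d-1}/2\rfloor$. If $\rho=0$, then $k$ is bounded, and the claim follows from $w_i^{d/2}\ge\sum_j\|s_{ij}\|\ge\frac12$.

If $\rho\ge1$, set aside the $\rho$ terms $s_{ij}$ of largest norm (all of them, if there are fewer). The norms of the other terms have sum $\nu\le w_i(w_i/\rho)^{d/2-1}$. If $\nu>0$, draw $\rho$ of these terms independently, with probabilities proportional to their norms, rescale each to norm $\nu$, and take the average. Its mean is the sum of these terms, and its variance is at most $\nu^2/\rho$. So $u_k$ is within distance
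$$
\tfrac12+w_i^{d/2}\rho^{-(d-1)/2}
$$
of a form of rank at most $2\rho$. By Lemma 1 this quantity is at least $\frac23$, which proves the claim.

Next, linear functions satisfy $\|\ell_1\cdots\ell_d\|\le\|\ell_1\|\cdots\|\ell_d\|\lesssim\|\ell_1\cdots\ell_d\|$. The second inequality follows by compactness, as we may work in $d$ variables. Write $t_j=\ell_1\cdots\ell_d$ with factors of equal norm. The inequality of arithmetic and geometric means gives
$$
\sum_i\|(t_j)_{V_i}\|^{2/d}\le\frac1d\sum_{l=1}^d\sum_i\|\ell_l\circ\pi_{V_i}\|^2\lesssim\|t_j\|^{2/d}.
$$
Summing over $j$, and using the claim and Hölder's inequality, we find
$$
(mk^{d-1})^{1-1/d}\lesssim m^{-1/d}\sum_iw_i\lesssim\sum_j\|t_j\|^{2/d}\le R^{1-1/d}\Big(\sum_j\|t_j\|^2\Big)^{1/d}.
$$
As $m\asymp\varepsilon^{-2}$, the theorem follows. ∎

For this $p$, an approximation with $O(k^{d-1}\varepsilon^{-2+2/d})$ terms must therefore have $\sum_j\|t_j\|^2\gtrsim\varepsilon^{-2+2/d}$.

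## 5. Subspaces whose dimension grows with the rank

For $\theta>0$, let $r(q):=1+\lfloor\operatorname{rank}(q)^\theta\rfloor$. The term 1 prevents $q=0$ from being a trivial solution below. Let $K=K_{d,\theta}(\varepsilon)$ be the least integer such that for each form $p$ there is a form $q$ with
$$
\operatorname{rank}(q)\le K\qquad\text{and}\qquad\|p-q\|_{(r(q))}\le\varepsilon\|p\|.
$$
Theorem 1 of [10] implies that $K$ is finite. For this $r$, the best value of the constant $k_{d,\varepsilon,r}$ in that theorem is $1+\lfloor K^\theta\rfloor$.

The examples below place an obstruction at each of a sequence of scales, as is customary in lower bounds for regularity lemmas (see [1]). In this section the implied constants may also depend on $\theta$.

**Theorem 4.** *Let $\lambda:=\theta(d-1)$. The following hold as $\varepsilon\to0$.*

*(i) If $\lambda<1$, then*
$$
\varepsilon^{-(2-2/d)/(1-\lambda)}\lesssim K\lesssim\varepsilon^{-2/(1-\lambda)}.
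$$
*If moreover $\lambda>1-\frac1{d+3}$, then $K\asymp\varepsilon^{-(2-2/d)/(1-\lambda)}$.*

*(ii) If $\lambda=1$, then $\log K\asymp\varepsilon^{-2}$.*

*(iii) If $\lambda>1$, then $\log\log K=(1+o(1))\,\varepsilon^{-2}\log\lambda$.*

**Proof.** *Upper bounds.* Suppose that $\lambda<1$. If $x\ge1$ and $k:=1+\lfloor x^\theta\rfloor$ satisfy $R_d(k,\varepsilon)\le x$, then $K\le x$, because $\|\cdot\|_{(k)}$ is nondecreasing in $k$. Note that $k^{d-1}\lesssim x^\lambda$. By (2), we can take $x=C\varepsilon^{-2/(1-\lambda)}$ for a large constant $C$.

If $\lambda>1-\frac1{d+3}$, we can instead take $x=C\varepsilon^{-(2-2/d)/(1-\lambda)}$. Corollary 2a applies here, since $k\ge\varepsilon^{-\alpha}$ with
$$
\alpha=\frac{2\lambda}{d(1-\lambda)}>2+\frac4d .
$$

Suppose that $\lambda\ge1$. Run the greedy procedure of Section 1, using at each step subspaces of dimension at most the current $r(q)$. It stops after at most $\varepsilon^{-2}$ steps. A step raises the rank from $\rho$ to at most $\rho+(1+\rho^\theta)^{d-1}$, so it raises $1+\rho$ to at most $C(1+\rho)^\lambda$. Hence
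$$
\log(1+K)\lesssim\sum_{0\le i<\varepsilon^{-2}}\lambda^i,
$$
which gives the upper bounds in (ii) and (iii).

*Lower bounds for $\lambda\le1$.* On disjoint sets of variables, take
$$
p:=\sum_{i=0}^La_iu_{2^i},\qquad a_i:=C\varepsilon\,2^{i(1-\lambda)d/2}.
$$
Here $C$ is a large constant, and $L$ is maximal subject to $\sum_ia_i^2\le1$.

Let $q$ have rank $\rho\le c_02^{L(d-1)}$, and choose the least $i\ge0$ with $\rho\le c_02^{i(d-1)}$. Then $r(q)\gtrsim2^{i\lambda}$. Lemmas 1 and 2, applied to the variables of the $i$-th summand, give
$$
\|p-q\|_{(r(q))}\gtrsim a_i\,2^{-i(1-\lambda)d/2}=C\varepsilon .
$$
The implied constant does not depend on $C$. So for large $C$ the left-hand side exceeds $\varepsilon\ge\varepsilon\|p\|$. Hence $K>c_02^{L(d-1)}$.

If $\lambda<1$, the maximality of $L$ gives $2^{L(1-\lambda)d}\gtrsim\varepsilon^{-2}$. If $\lambda=1$, it gives $L\gtrsim\varepsilon^{-2}$. This proves the lower bounds in (i) and (ii).

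*Lower bound for $\lambda>1$.* Fix $\delta\in(0,\frac12)$, and now take $c$ and the $u_n$ from Lemma 1 for this $\delta$. Choose $n_1$ with $c^{\theta/(\lambda-1)}n_1\ge2$, and put $n_{i+1}:=\lceil c^\theta n_i^\lambda\rceil$. By induction,
$$
c^{\theta/(\lambda-1)}n_i\ge2^{\lambda^{i-1}}. \tag{15}
$$
On disjoint sets of variables, take $p:=\sum_{i=1}^La_iu_{n_i}$, where
$$
a_1:=2\gamma^{-1}n_1^{d/2}\varepsilon,\qquad a_i:=\frac{\varepsilon}{1-2\delta}\quad(i\ge2).
$$
Again $L$ is maximal subject to $\sum_ia_i^2\le1$. So $L=(1-2\delta)^2\varepsilon^{-2}-O_\delta(1)$.

Let $q$ have rank $\rho\le cn_L^{d-1}$, and choose the least $i\ge1$ with $\rho\le cn_i^{d-1}$. Let $V$ be the coordinate subspace of the $i$-th summand. Then $\|(p-q)_V\|\ge(1-\delta)a_i$ by Lemma 1. If $i=1$, Lemma 2 gives $\|p-q\|_{(1)}>\varepsilon$. If $i\ge2$, then $r(q)>\rho^\theta>c^\theta n_{i-1}^\lambda$, so $r(q)\ge n_i=\dim V$. In both cases $\|p-q\|_{(r(q))}>\varepsilon\ge\varepsilon\|p\|$.

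Hence $K>cn_L^{d-1}$, and (15) gives $\log\log K\ge L\log\lambda-O_\delta(1)$. As $\delta$ was arbitrary, (iii) follows. ∎

In particular, for $r(q)=1+\operatorname{rank}(q)$, the best constant in Schrijver's theorem satisfies $\log\log k_{d,\varepsilon,r}\sim\varepsilon^{-2}\log(d-1)$.
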